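# Almost-sure strategies for off-line testing of timed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based test cases for timed automata are known to reach a verdict when the implementation is fair. A randomly behaving implementation need not be fair, because the time windows in which it could help the tester may shrink. We drop the fairness assumption and ask for a single tester that reaches a verdict with probability one against every *diffuse* black box. Such a black box uses each specified output window with a probability bounded below by an unknown positive function of its width, and is otherwise arbitrary. For deterministic timed automata with any number of clocks, and deterministic testers with exact clocks, we prove that the existence of such a tester is EXPTIME-complete, and we synthesize one when it exists. When none exists, every tester can be held to an arbitrarily small probability of a verdict.

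## 1 Introduction

A conformance test of a real-time system sends inputs, watches outputs and delays, and ends with a verdict. In off-line testing, it is computed in advance from a timed-automaton specification [AD94] and a test purpose [KT09, BJSK12]. Since the system chooses its own outputs, the test may run forever without concluding.

Henry, Jéron and Markey [HJM18], following the untimed work [Ram98], treat this difficulty as a game. Their *rank-lowering* strategies rely on the system as little as possible, and reach a verdict on all runs that are fair with respect to regions. They suggest refining this assumption and developing a stochastic version.

In finite-state systems, fairness stands for unknown probabilities, since random runs are almost surely fair. This link breaks for timed automata with several clocks [BBB+14]. An output may be enabled infinitely often, but in windows so short that it never occurs. This leaves a basic question: *can a test be made to terminate with probability one, without knowing how the implementation distributes its delays?*

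Existing results answer neighbouring questions. For given distributions, almost-sure problems are decidable for one-clock and weak reactive stochastic timed automata [BBB+14], for one-clock games against chance [BF09], and for games in which a timed automaton only observes the process [BKK+10]. The case of several clocks is listed as open in [ABK+16]. Testing with unknown probabilities is studied in [EG23] for finite-state systems. Topological fairness [NASS26] gives a distribution-free proof principle for continuous systems with additive noise, which is sound but not complete. Robust synthesis [CHP11, SBMR13, ORS14, BBDO24] excludes shrinking windows by requiring one margin for all runs. Example 1 shows that testing may succeed when no such margin exists.

We decide the question for all deterministic timed automata, and hence for the determinizable specifications of [HJM18]. The problem is EXPTIME-complete in the size of the deterministic automaton (Theorem 4). No restart action or restriction on guards and cycles is needed. The black boxes may have memory and atoms; we do not address the problem for one given distribution.

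The proof has three steps. We first replace clock valuations by quantities that can only be copied and split. We then show that a successful tester needs only boundedly many orders of magnitude at a time, although it may have to rescale them forever. Finally, we decide whether such a bound exists by reading the orders of magnitude themselves as points of a second game.

Several tools are adapted from elsewhere. Our requests resemble the gadgets of [CJH03], our ledger is a relative of the tracking lists of [BDG+19], and our addresses are inspired by progress measures [Jur00]. Deriving bounds from finite-memory strategies is standard for cost automata and population control [CL08, BDG+19].

Section 2 introduces the models. Section 3 presents the testing framework and the main theorem. Section 4 develops the games that solve the problem. The remaining proofs are in the appendix.

## 2 Timed automata and games on points

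### 2.1 Arenas

An *arena* is a deterministic timed automaton with inputs and outputs, without internal actions, together with a set of accepting locations. Guards and invariants are conjunctions of constraints x ∼ c, with integers c ≤ M written in binary. We put H = M+1.

A run has verdict **Pass** when it enters an accepting location. It has verdict **Fail** when an unspecified output occurs or a delay violates an invariant. This is the information carried by the objective-centered tester of [HJM18], built from the determinized product of a specification and a test purpose.

### 2.2 Point games and split games

Our games oppose a tester T and a system S on a finite graph, which may have absorbing *target* vertices.

**Definition 1.** In a *point game*, a position consists of a vertex and points 0 = x₁ < … < xₙ = 1, where n depends only on the vertex. Initially n = 2. There are three kinds of vertices.

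- At a *choice*, the owner picks an edge, which may delete specified inner points.
- At an *insertion*, the owner adds a point anywhere in a specified open gap (x_l, x_{l+1}).
- A *probe* specifies indices a < b and has *size* x_b − x_a. Player S picks the successor.

**Definition 2.** In a *split game*, a position consists of a vertex and a value u(r) > 0 for each *register* r ∈ {1,…,k}. All values are initially 1.

- At a *choice*, the owner picks an edge. The edge carries a map f, and each u(r) is replaced by u(f(r)).
- At a *split*, the owner writes u(1) = α+β with α, β > 0. The two parts go to registers 1 and 2.
- A *probe* has size u(1). Player S picks the successor.

The next proposition separates the lengths in a point game from its geometry.

**Proposition 1.** *From a point game 𝒫 with at most n points, one can build in polynomial time a split game 𝒮 with O(n²) registers, by replacing each vertex with a gadget. The two games can be played side by side, along the same path of 𝒫, in either of two ways.*

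1. *Given T's moves in 𝒮 and S's moves in 𝒫, the other moves can be supplied so that every probe is at least as large in 𝒫 as in 𝒮.*
2. *Given T's moves in 𝒫 and S's moves in 𝒮, the other moves can be supplied so that every probe is at most twice as large in 𝒫 as in 𝒮.*

### 2.3 Lineages and margins

Step t of a split game leads from time t−1 to time t. Each register at time t has one *parent* at time t−1, from which its value was copied or split. A *lineage* is a chain of registers, each the parent of the next. A play has at most k infinite lineages starting at time 0.

A register at time s *survives at* t ≥ s if it has a descendant at time t. Let Eₙ(t) be the set of times s ∈ [1,t] at which exactly n registers survive at t. The sets E₁(t),…,E_k(t) are consecutive, possibly empty, intervals.

The *index* e_t of step t is the least n such that Eₙ(t) ∖ Eₙ(t−1) is nonempty. The *batch* of step t consists of the pairs (s,r) such that s lies in this difference and register r at time s survives at t. The step is *principal* if e_t = liminf_s e_s.

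**Lemma 2.** *From some step on, the batches of principal steps are disjoint, contain only pairs on infinite lineages, and cover all but finitely many such pairs.*

*Suppose that pairs may receive ordered labels when they are created, and that all labels from some value upwards may be erased at any step. Then e_t and the least label in the batch can be computed online, by copies and comparisons, with 2^{poly(k)} control states and O(k²) stored labels.*

We call this data structure the *ledger*.

A *condition with c colours* is a Boolean combination of c statements "a given set of edges is visited infinitely often". In a finite game of size N with such a condition, the winner has a finite-memory strategy, computable in time (N·c!)^{O(c)} through latest appearance records [Tho97].

**Proposition 3.** *Consider a point game of size N, with at most n points and a condition with c colours. One can decide in time (2N)^{poly(n,c)} whether, for some δ > 0, T can enforce the condition while keeping all probe sizes at least δ. If so, such a δ can be computed.*

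## 3 Testing framework

### 3.1 Testers and black boxes

A test proceeds in rounds. In each round the *tester*, a Borel function of the earlier rounds, proposes a delay d ∈ [0,H]. It follows this delay either with an input that is then enabled or with no action. Longer waits take several rounds.

At the same time, the implementation makes a *draw*. This is either *silence* or a pair (t,o) of a delay t ∈ [0,H] and an output. If it draws (t,o) with t ≤ d, then o occurs after delay t. Otherwise the tester's move takes place. The tester sees only the outcome.

Among the output transitions whose guard contains an equality x = c, an arbitrary subset is declared *punctual*. This subset is part of the arena and may be empty.

**Definition 3.** An *offer* in a configuration is one of the following sets of draws.

- The draws of an output transition at the delays in an open interval I ⊆ [0,H], provided the transition can be taken after each of them. Its *width* is the length of I.
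- The draw of a punctual transition at the delay after which it can be taken. Its width is 1.
- Silence, provided the invariant permits delay H. Its width is 1.

**Definition 4.** A *black box* makes its draws at random, as a Borel function of the earlier rounds and of an internal state. It is *diffuse with modulus* p : (0,∞) → (0,1] if, whatever the past and the internal state, every offer of width at least η has probability at least p(η). A tester is *universal* if it reaches a verdict with probability 1 against every diffuse black box, for every modulus.

For instance, a black box is diffuse if its densities on output windows are uniformly bounded below, and likewise its probabilities of punctual outputs and of permitted silence. A diffuse black box may also be faulty.

**Example 1.** Consider the following arena, with clocks x, y, z and no transition declared punctual. An initial transition, not shown, enters ℓ₀ with x = 1 and z = 0.

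| Source (invariant) | Action | Guard | Reset | Target |
|---|---|---|---|---|
| ℓ₀ | a? | x>1 ∧ z<1 | y | ℓ₁ |
| ℓ₁ (z≤1) | keep! | z=1 | | ℓ₂ |
| ℓ₁ | shift! | z=1 | | ℓ₃ |
| ℓ₂ (x≤3) | goal! | x>2 ∧ y<1 | | accepting |
| ℓ₂ | b! | x=3 | x | ℓ₄ |
| ℓ₃ (y≤2) | goal! | y>1 ∧ z<2 | | accepting |
| ℓ₃ | b! | y=2 | x | ℓ₄ |
| ℓ₄ (z≤3) | c! | z=3 | z | ℓ₀ |

A cycle starts with x = 1−φ, where initially φ = 0. The tester sends a? at some z = ψ ∈ (φ,1). After keep!, the window for goal! has width ψ−φ. After shift!, it has width 1−ψ, and φ becomes ψ.

Suppose the black box always shifts and emits goal! with density 1/2. A rank-lowering strategy is free to take ψ = (1+φ)/2. The widths are then 1/2, 1/4, …, so a verdict has probability at most 1/2.

A universal tester nevertheless exists: take ψ = φ + 2^{−n−2}, where n is the number of shifts so far. Infinitely many shifts give infinitely many windows of width at least 1/2. Finitely many shifts make the width eventually constant.

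No tester can fix that width in advance. For any η > 0, a system that shifts exactly when ψ−φ ≥ η shifts at most 1/η times. All later windows are narrower than η.

### 3.2 The synthesis problem

**Theorem 4.** *The following hold for arenas with any number of clocks.*

1. *Deciding whether a universal tester exists is EXPTIME-complete. Hardness holds with two clocks.*
2. *If a universal tester exists, one can be computed.*
3. *Otherwise, for every ε > 0 there is a modulus p such that every tester reaches a verdict with probability at most ε against some black box of modulus p.*

To move the problem to split games, we call a probe a *request* if it has two successors, named *grant* and *refusal*. A random behaviour of S is *diffuse* if, for some positive function p, each request of size at least η is granted with conditional probability at least p(η). A deterministic strategy of T is *universal* if it reaches the target almost surely against every diffuse behaviour.

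**Proposition 5.** *From an arena one can build, in exponential time, a split game with polynomially many registers, whose probes are requests, such that:*

1. *a universal strategy of T yields a universal tester;*
2. *if a diffuse strategy of S holds the probability of the target to at most ε against every randomized behaviour of T, then the conclusion of Theorem 4(3) holds for this ε.*

## 4 Translating universal testing into games

Fix a split game 𝒮 with k registers, whose probes are requests. We associate with it two games without probabilities.

### 4.1 The depth game

The *depth game* 𝒟 replaces values by orders of magnitude, a larger depth meaning a smaller value. Each register r has a *depth* d(r) ∈ ℕ and counters c_j(r) for j ∈ ℕ. All are initially 0. A step has two phases.

1. T names an integer i, called a *reset at i*, and chooses new depths d′(r) ≥ min(d(r), i). All counters c_j with j ≥ i become 0.
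2. A move of 𝒮 is played.
   - At a choice, depths and counters are copied.
   - At a split, the owner names some j ≥ d(1) and declares one part *light* and the other *heavy*. The heavy part has depth d(1) and the light part has depth j+1. Both inherit the counters of register 1, with c_j incremented.
   - At a request, T names some j ≥ d(1). Then S *grants at j* or *refuses at j*.

T loses as soon as some c_j(r) exceeds 2^{j+2}. Otherwise he wins if the target is reached, or if for some j there are infinitely many refusals at j, finitely many resets at indices ≤ j, and finitely many grants at indices < j.

A strategy of T is *bounded* if all the integers it chooses, over all plays, have a common bound.

**Proposition 6.** *Suppose T has no bounded winning strategy in 𝒟. Then for each ε > 0, S has a diffuse strategy in 𝒮 under which the target has probability at most ε, against every randomized behaviour of T.*

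For each bound, 𝒟 is a finite parity game. The difficulty is that the bound, and with it the number of priorities, is unknown.

### 4.2 The ceiling game

We now replace depths by points of [0,1], and the parity condition by a condition with O(k) colours.

Let δ > 0 and {0,1} ⊆ Λ ⊆ [0,1]. In the *ceiling game* 𝒞(Λ,δ), each register has a *level* λ(r) ∈ Λ and a *tier* w(r) ∈ {1,…,k+1}. Each tier n has a *ceiling* Pₙ ∈ Λ. Initially, levels are 0, tiers are 1 and ceilings are 1. Lowering a ceiling to z replaces it by its minimum with z. A step has five phases.

1. A move of 𝒮 is played, except in the first step. Registers inherit the level and tier of their parent.
   - At a split, the owner declares one part light and names y ∈ Λ with y ≥ λ(1). The light part gets level y. Both parts get the label y in the ledger.
   - At a request, T names a tier n ≥ w(1) and a level y′ ≥ λ(1) before S answers.
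2. T *forgives* a level y: he names y, z ∈ Λ with z+δ ≤ y. All labels ≥ y are erased, and all ceilings are lowered to z.
3. T *opens* a tier n′. He moves to it a set of registers that includes all those of tier ≥ n′, and gives them arbitrary levels. He may raise the levels of the other registers. All tiers ≥ n′ are *disturbed*.
4. If a request (n,y′) was granted, all ceilings are lowered to y′ and all tiers > n are disturbed. If it was refused, every tier ≥ n whose ceiling is at least y′ is *settled*.
5. The ceilings of disturbed or settled tiers return to 1.

T wins if the target is reached, or if both of the following hold.

- **(C1)** Only finitely many principal steps end with a label in their batch.
- **(C2)** Some tier is disturbed finitely often and settled infinitely often.

Intuitively, forgiving makes future losses at fine scales smaller, and opening a tier rescales values that have become tiny. Condition (C1) keeps lasting values from being worn away. Condition (C2) provides requests at a scale that is eventually fixed.

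**Proposition 7.** *If T has a bounded winning strategy in 𝒟, then he wins 𝒞([0,1],δ) for some δ > 0.*

### 4.3 Making the strategies win almost surely

**Proposition 8.** *If T wins 𝒞([0,1],δ), then he has a universal strategy in 𝒮. For rational δ, it can be computed from 𝒮 and δ.*

This strategy has a finite control and finitely many numerical thresholds, which it shrinks during the test. Propositions 6–8 form a cycle of implications.

**Theorem 9.** *The following are equivalent:*

1. *T has a universal strategy in 𝒮;*
2. *T has a bounded winning strategy in 𝒟;*
3. *T wins 𝒞([0,1],δ) for some δ > 0.*

### 4.4 Deciding the problem and building test cases

By Lemma 2, the game 𝒞([0,1],δ) stores O(k²) numbers of [0,1]. Apart from the requirement z+δ ≤ y, it only chooses, copies and compares them. It is therefore a point game with a probe on (z,y) in each step. Its size is |𝒮|·2^{poly(k)}, and its winning condition has O(k) colours.

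For the split game of an arena, Proposition 3 thus decides condition 3 of Theorem 9 in exponential time. If the condition holds, Propositions 8 and 5(1) give a universal tester. If it fails, Propositions 7, 6 and 5(2) give the conclusion of Theorem 4(3), so no tester is universal. With the lower bound in Appendix B, this proves Theorem 4.

The soundness, strictness and precision proofs of [HJM18] do not depend on the strategy, as its authors observe. They therefore apply to our testers when the arena comes from a specification and a test purpose.

## 5 Conclusion

For deterministic timed automata, one can decide in exponential time whether a test can be made to conclude almost surely against all diffuse implementations. Successful tests may need to increase their precision forever, in response to what they observe. Nevertheless, boundedly many scales at a time always suffice.

We do not bound the expected duration of these tests, and we do not treat non-determinizable specifications. It would also be natural to restrict the black boxes to linear moduli. Windows whose widths tend to zero but have an infinite sum would then become useful to the tester.

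# Appendix

The proofs follow the order of the statements. "Late" means after a suitable finite prefix of the play under discussion. The *state* of a finite-memory strategy comprises its memory and the position at the start of a step.

## A Point games and split games

### Proof of Proposition 1

The game 𝒮 has a register u_{ab} for each pair of points a < b, and O(n²) scratch registers. Deletions become renamings. A probe on (a,b) first copies u_{ab} to register 1.

Consider the insertion of y between consecutive points l and r. For every a ≤ l and b ≥ r, the owner splits a copy of u_{ab} as α_{ab}+β_{ab}. The opponent then selects each u_{ay} among the α_{ab}, and each u_{yb} among the β_{ab}. If the opponent is T, he may also select u_{ay} = u_{al} when a < l, and u_{yb} = u_{rb} when b > r. Old pairs keep their values.

*First way.* We maintain u_{ab} ≤ x_b−x_a. If S inserts y in 𝒫, we split each u_{ab} in the ratio (y−x_a) : (x_b−y). Every selection then preserves the invariant.

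If T splits in 𝒮, we select minima. For all a and b,

x_a + u_{ay} ≤ x_a + α_{ab} ≤ x_b − β_{ab} ≤ x_b − u_{yb}.

Hence y = max_a (x_a+u_{ay}) preserves the invariant. It lies strictly inside the gap, since all values are positive.

*Second way.* We maintain x_b−x_a < 2u_{ab}. If T inserts y in 𝒫, proportional splits again preserve the invariant.

If S splits in 𝒮, we select maxima. We need y to lie above x_l and all x_b−2u_{yb}, and below x_r and all x_a+2u_{ay}. We have

x_b − 2u_{yb} ≤ x_b − 2β_{ab} < x_a + 2α_{ab} ≤ x_a + 2u_{ay}.

Also x_l < x_a+2u_{ay}, by positivity if a = l, and because u_{ay} ≥ u_{al} otherwise. Symmetrically, x_b−2u_{yb} < x_r. The admissible values of y thus form a nonempty open interval, and we take its midpoint. ∎

### Proof of Lemma 2

Let e = liminf e_t. As t grows, a time s can only move to a set Eₙ with smaller n. At late steps the sets Eₙ with n < e receive nothing. They are therefore constant, and E_e loses nothing. The interval E_e grows at every principal step, so it eventually absorbs each large time, exactly once.

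If s ∈ E_e(t) with t late, exactly e registers at time s survive at every t′ ≥ t. They are thus always the same registers. By König's lemma, they are exactly those on infinite lineages. This proves the first claim.

For the second, partition the current registers according to their ancestor at time s. These partitions are nested as s varies, so all s ∈ Eₙ(t) give the same partition into n classes. For each nonempty Eₙ(t), store this partition and, for each current register, the least label on its lineage during Eₙ(t).

After a step with parent map f, the whole interval moves to the set whose subscript is the number of classes meeting the image of f. The new time joins E_k. The new data, the index and the least label of the batch are obtained by copies and minima. Erasing all labels from some value upwards commutes with taking minima. ∎

### Proof of Proposition 3

By Proposition 1, it suffices to treat the split game. We define a finite game in which each register is *claimed* or not.

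Initially all registers are claimed, and T may drop claims at any time. Copies inherit claims. T loses at a probe if register 1 is unclaimed. The parts of an unclaimed register are unclaimed. When a claimed register is split:

- if T owns the split, he claims either one part or both, and in the latter case both are *charged*;
- if S owns the split, S designates the only claimed part, which is charged.

T must satisfy the original condition and ensure that no infinite lineage has infinitely many charges. By Lemma 2, the latter is a condition with O(k) colours on the product with the ledger. The finite game can therefore be solved within the stated time.

Suppose T wins it with a strategy having Z states. No lineage has more than Z charges. Otherwise two of its charged splits start in the same state, both on register 1, and repeating the steps between them gives a losing play.

In the split game, T now keeps each claimed register strictly above 2^{−1−c}, where c counts the charges on its lineage. To claim both parts, he splits evenly. To claim one, he cuts off little enough to preserve the strict inequality. When S splits, he regards a largest part as designated. Thus δ = 2^{−1−Z} works.

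Conversely, suppose T wins the split game with some δ ≤ 1. In the finite game he simulates it and claims exactly the registers of value at least δ. When S designates a part, the simulation gives the other part value δ/2. Splits of unclaimed registers by S are simulated evenly. Every charge costs the lineage at least δ/2, so it has at most 2/δ charges. Hence T wins the finite game. ∎

## B Testing framework

### Proof of Proposition 5

We build a point game and apply Proposition 1.

Its points are 0, 1, and the fractional parts of the current date and of the last reset date of each clock. Equal values share a point. The vertex records the location and the meaning of each point. For each clock, it also records the difference between the integer parts of the current date and the reset date, capped at M+2. These data decide all guards and invariants. A delay in [0,H] is specified by the number of integer dates crossed and by an existing or newly inserted point.

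In a round, T first specifies his move. The points now cut [0,H] into at most C *cells*, where C depends only on the arena. A cell is an instant or an open interval of length at most 1. On each cell, guards, invariants and the comparison with T's delay are constant.

T may next request one offer. It is either silence, a punctual offer, or an interval offer whose two ends he inserts in one open cell. The size of the request is the width of the offer; width 1 is measured on the points 0 and 1. After a grant, S picks a draw in that offer. Otherwise S picks any draw. The outcome is applied, spare points are deleted, and verdicts lead to the target. This game has exponential size and linearly many points.

*Item 1.* The tester simulates T's strategy through Proposition 1(1). If some draw in the requested offer explains the observed outcome, it simulates a grant and such a draw. Otherwise it simulates a refusal and any draw explaining the outcome. A request of size at least η in the split game has width at least η. The simulated system is therefore diffuse, and a verdict is reached almost surely.

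*Item 2.* Fix a tester. The black box simulates S's strategy through Proposition 1(2). In each round it computes the tester's move and supplies T's request at random, as follows. It chooses uniformly among silence and all pairs of a cell and an output transition. In an open cell, it chooses the two ends independently and uniformly. If the result is not an offer, there is no request. It then makes the draw that S picks.

An interval offer of width at least η meets some open cell in length at least η/C. With probability bounded below in terms of η and the arena, the two requested ends fall in the first and last thirds of this intersection, for the right transition. The request then has width at least η/(3C), hence size at least η/(6C) in the split game. It is granted with probability bounded below in terms of η. Silence and punctual offers are requested with constant probability and have size at least 1/2.

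The black box is thus diffuse, with a modulus independent of the tester. On histories inconsistent with that tester, we let it grant every request. Its probability of a verdict against the tester is at most ε. ∎

### The lower bound in Theorem 4

A countdown game has a graph with positive integer weights, an initial vertex and an integer c > 0. Player 1 chooses a weight available at the current vertex, and player 2 chooses an edge of that weight. Player 1 wins if the total weight ever equals c. With numbers in binary, deciding the winner is EXPTIME-complete [JLS08].

Use two clocks x and z, and never reset z. Each vertex v is a location without invariant or outputs. For each available weight d, an input guarded by x = 0 leads to a location (v,d) with invariant x ≤ d. From there, each edge of weight d gives a distinct output, which is guarded by x = d, resets x and leads to the end of the edge. From every v, an input guarded by x = 0 ∧ z = c leads to an accepting location.

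A winning strategy of player 1 forces a verdict. If player 2 wins, consider the diffuse black box that is silent at vertices and chooses edges uniformly. With positive probability, its first c choices follow a winning strategy of player 2. No verdict is then reached. ∎

## C Games

### Proof of Proposition 6

**Budgets.** A *budget of height h* is a vector b = (b₀,…,b_{h−1}) ∈ ℕ^h. We add it to 𝒟 with the following rules.

- A refusal at j < h decrements b_j. If b_j becomes negative, T wins at once.
- A reset at i deletes the entries of index ≥ i.
- A grant at j deletes the entries of index > j.

A position with a budget is *safe* if T has no bounded winning strategy from it. By hypothesis, the initial position with the empty budget is safe. Every move of T preserves safety.

Let π be a position at the start of a step, and let g ≥ h. Its *cap* π|g is obtained by lowering all depths above g to g and clearing all counters c_j with j ≥ g. From π|g, T can play as from π. From π, he can play as from π|g, by replacing his first reset i with min(i,g). This replacement has the same effect on the budget. Hence π and π|g are both safe or both unsafe.

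The moves of S from a given position have finitely many results up to capping at h. If all were unsafe, finitely many bounded strategies would combine into one. So S can always preserve safety.

**Claim.** *There are integers N₀, N₁, … with the following property. If (π,b) is safe at the start of a step and b ≤ (N₀,…,N_{h−1}), then appending the entry N_h preserves safety.*

Suppose N₀,…,N_{h−1} are defined. There are finitely many pairs (π,b) with π capped at h+1, counters within their limits, and b ≤ (N₀,…,N_{h−1}). Let U_N be the set of those that become unsafe when N is appended. These sets decrease with N, so U_N = U_{N+1} for some N. We take N_h = N and show that every pair in U_N is already unsafe.

From such a pair, T follows a bounded winning strategy for the budget extended by N+1. Suppose a refusal at h occurs while this extra entry is present. The entry becomes N, so the current pair, capped at h+1, lies in U_N = U_{N+1}. T then starts afresh from that pair, at the price of a reset at h+1. Only finitely many strategies are involved, so the combined strategy is bounded.

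If T starts afresh infinitely often, the extra entry is never deleted. There are then infinitely many refusals at h, no reset at an index ≤ h, and no grant at an index < h. So T wins. Otherwise his last strategy wins without decrementing the extra entry, and thus also wins without that entry. This proves the claim.

**The strategy.** Write lev(u) = ⌊log₂(1/u)⌋. Let 1/2 ≥ q₀ ≥ q₁ ≥ … be positive numbers, fixed below. Player S maintains a safe position of 𝒟 with d(r) ≤ lev(u(r)) for all r.

At each step, S caps the position at the current height and appends the next entry given by the claim. Let h be the new height. S then lets the simulated T reset at h and choose d(r) = min(lev(u(r)), h). The move is handled as follows.

- T's choices are copied, and S makes safe choices.
- If T splits with smaller part β, that part is declared light and j = min(lev(β)−1, h).
- At its own splits, S takes a safe move with some j. It gives the light part the value min(2^{−j−1}, u(1)/2).

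At a request, S looks for the least j ∈ [d(1), h] such that a grant at j is unsafe. If there is none, it grants at h. Otherwise a refusal at j is safe, and there are two cases.

- **A toss at j:** j > d(1). With probability 1/2 each, S grants at j−1 or refuses at j. Both are safe. Here j < h, since grants at h−1 and h have the same effect.
- **A risk at j:** j = d(1). With probability q_j, S *gives up*: it grants this and all later requests. Otherwise it refuses at j.

A request of size at least η is granted with probability at least q_{lev(η)}. The strategy is therefore diffuse.

The simulated T never exceeds a counter limit. Indeed, a split with j < h has d(1) = lev(u(1)), and both of its parts exceed 2^{−j−2}. Each of the two lineages thus loses more than this amount, which can happen fewer than 2^{j+2} times. A split with j ≥ h raises c_j from 0 to 1, and the next cap clears it. Safety consequently excludes the target until S gives up.

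**The probability of giving up.** Up to any fixed time, let A_j count the creations of entry j, and let I_j count the tosses at j that end in a grant. Only such grants delete entries, so

A_j ≤ 1 + I₀ + … + I_j.

During one lifetime of entry j there are at most N_j tosses or risks at j. Each requires b_j ≥ 1, and each decrements the entry, deletes it, or ends the simulation. With conditional probability at least 2^{−N_j}, none of these tosses grants. Hence E[I_j] ≤ (1−2^{−N_j}) E[A_j], and

E[A_j] ≤ 2^{N_j} (1 + Σ_{i<j} E[A_i]).

By induction, E[A_j] ≤ a_j for finite constants a_j. They depend neither on time, nor on T, nor on the numbers q_i.

A risk at j occurs either during a lifetime of entry j, or in a step with h = j, which has just created entry j−1. With a_{−1} = 0, the probability of ever giving up is therefore at most

Σ_j q_j (N_j a_j + a_{j−1}).

We choose the q_j so that this sum is at most ε. ∎

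### Proof of Proposition 7

Let T win 𝒟 with bound m. Restricting both players to integers ≤ m gives a finite parity game, in which we fix a positional winning strategy. In each step of 𝒞, T simulates a move of this game, followed by the strategy's next reset and depths. The first step has no move.

**Finite bookkeeping.** T keeps a private ledger, in which both parts of a split are labelled with its integer j. He also keeps an increasing stack of integers, initially (0), whose n-th entry corresponds to tier n. The entry of a register's tier will always be at most the register's depth.

For step t, let t′ < t be the last step with e_{t′} < e_t, or 0 if there is none. Let g_t = min{i_s : t′ < s < t}, which is ∞ if the set is empty. We define i_t as the least of the following numbers:

1. the reset chosen by the strategy;
2. j+1, if the move was a request at j;
3. q+1, for each stack entry q whose tier has no register after the move;
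4. the least private label j in the batch, provided j ≥ g_t.

T erases the private labels ≥ i_t. He removes the stack entries ≥ i_t, and also the entry i_t−1 if its tier is empty. He then pushes i_t and moves all registers of new depth ≥ i_t to the new top tier.

These registers include all those of the removed tiers, because the strategy's reset is at least i_t. The other registers have not decreased in depth. By item 3, all tiers below the top contained a register after the move, so the stack has at most k+1 entries. The strategy and this bookkeeping form a finite-state machine, with B states say.

**Claim.** *On a play avoiding the target, let j\* be the least index of infinitely many refusals. Then liminf i_t = j\*+1, and only finitely many principal steps end with a private label in their batch.*

Let ι = liminf i_t. Item 2 gives ι ≤ j\*+1. We use the following observation twice. If the strategy makes finitely many resets at indices ≤ j, the counter limit leaves finitely many labels j on each infinite lineage. By Lemma 2, only finitely many principal batches then contain a label j.

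Suppose ι ≤ j\*. Since the simulated play is winning, items 1 and 2 give the value ι only finitely often. Item 3 does so at most once after the last step with i_t < ι. By the observation, item 4 does so at only finitely many principal steps.

Take a late principal step, and the first later step t with i_t = ι. This step is not principal, and its value comes from item 4. But t′ is no earlier than the chosen principal step, so g_t > ι. This is a contradiction, and ι = j\*+1.

At late principal steps, g_t ≤ ι. By the observation, their batches contain no label below ι. Item 4 therefore erases all their labels, which proves the claim.

**Addresses.** For 0 ≤ i ≤ m+1, T keeps a number s_i, initially B. Step t sets s_i = B for all i > i_t. It sets s_{i_t} = B if the move was a refusal at i_t−1, and decrements s_{i_t} otherwise.

No s_i becomes negative. Otherwise the machine would have a reachable cycle on which the least value of i_t is i and no refusal at i−1 occurs. This would contradict the claim.

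Put D = 2B+3 and δ = D^{−m−2}. Define the digit

κ_i = 1 + s_i + (B+1)·[i−1 is on the stack],

which lies in [1, D−1]. Define

a(i) = Σ_{q≤i} κ_q D^{−q−1}, and, for i ≤ m, F(i) = a(i) + (B+2)D^{−i−2} − δ.

Step t leaves a(i) unchanged for i < i_t. The following facts are immediate:

- **(F1)** a(i) ≤ F(i) ≤ a(i) + D^{−i−1} − δ.
- **(F2)** If q is on the stack and i > q, then a(i) − δ ≥ F(q).

**Playing in 𝒞.** Between steps, a register of depth i has level a(i). Below, a and F denote values at the start of the step.

- If S names y at a split, T simulates the largest j ≤ m with a(j) ≤ y.
- For his own split with integer j, T names a(j).
- For a request at j, he names the level a(j+1)−δ. As tier, he names the number of stack entries ≤ j.
- He forgives a(i_t), with z = a(i_t)−δ.
- He opens the new top tier, and gives each register the new address of its depth.

The last operation is legal, since registers outside the opened tier have depth below i_t and their levels can only rise.

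The label of a split with integer j is at least a(j). This address stays fixed until a step with i_t ≤ j, and that step erases the label. Every label erased privately is therefore erased in 𝒞, and the claim gives (C1).

For (C2), we prove the following invariant between steps: *the top tier has ceiling 1, and every lower tier has ceiling at least F(q), where q is the stack entry just above it.*

Let i = i_t. The new top tier is disturbed, so its ceiling is 1. No ceiling is lowered to a value below z = a(i)−δ, because a request at j has i ≤ j+1. If an entry q stays on the stack, then q < i, and (F2) preserves the invariant for the tier below q.

It remains to consider the tier n just below the new top, if there is one. We must bound its ceiling below by the new value F′(i).

*Case 1: the entry i−1 is removed.* By the invariant and (F2), the ceiling of n remains at least F(i−1). The new digit κ_i is at most B+1, so (F1) gives F′(i) ≤ F(i−1).

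*Case 2: it is not removed.* Either n was the top tier, or the entry above it was at least i. Its old ceiling was thus at least a(i), and after lowering it is at least z. There are two possibilities.

- If the move was not a refusal at i−1, then κ_i decreases by one. By (F1), F′(i) ≤ z.
- If it was, then the request had tier n and level z. Tier n is settled, and its ceiling returns to 1.

This proves the invariant. By the claim, the part of the stack with entries ≤ j\* is eventually constant. Let n be its length, which is positive because requests at j\* occur. Late openings and grants do not disturb tier n. Every late refusal at j\* has i_t = j\*+1 and falls under Case 2, so it settles tier n. Hence (C2) holds. ∎

### Proof of Proposition 8

**A finite strategy.** Take an integer m ≥ 2/δ and let Λ = {0, 1/m, …, 1}. Then T wins 𝒞(Λ, 2/m), by feeding S's moves to his strategy and rounding all his own levels upwards to Λ.

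Indeed, rounding preserves weak inequalities and gaps of at least 2/m. Every label erased in the simulated play is erased in the rounded play. Each ceiling of the rounded play stays at least as high as the rounded simulated ceiling. So every simulated settlement also occurs in the rounded play.

With its ledger, the rounded game is finite. Fix a winning strategy with Z states, and write levels as integers 0,…,m.

**(∗)** *On any stretch during which no level ≤ j is forgiven, a lineage undergoes at most Z splits of level ≤ j.*

Otherwise two such splits start in the same state, both on register 1. Repeating the steps between them gives an infinite lineage with infinitely many labels that are never erased. By Lemma 2, this violates (C1).

**The strategy in 𝒮.** Put γ = 2^{−Z}/(4Z+1). T keeps a *threshold* θ_i for each level i < m, initially γ^i, and sets θ_m = 0. He keeps a *scale* ρₙ for each tier, initially 1. He simulates the finite strategy as follows, where ρ is the scale of the tier of register 1.

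- When S splits with smaller part β, that part is light. The level is the least j ≥ λ(1) with β ≥ ρθ_j.
- For his own split of level j, T gives the light part the value min(u(1)/2, ρθ_{min(j,m−1)}).
- Forgiving level j, which is at least 2, multiplies all θ_i with i ≥ j−1 by γ.
- Opening tier n sets ρₙ to the least current register value.

Throughout, θ_{i+1} ≤ γθ_i.

**Claim.** *For i < m, every register r of level at most i satisfies u(r) ≥ γ ρ_{w(r)} θ_i.*

We argue by induction over the periods during which θ_i is constant. At the start of a period the inequality holds without the factor γ, either initially or because θ_i has just been multiplied by γ.

Follow the lineage of r backwards to the most recent of three events: the start of the period, a reassignment by an opening, or a split of some level j in which it was the light part and received at least ρθ_j. At that moment its value was at least ρθ_i. Since then, its tier and scale ρ have been constant, its level has been at most i, and every split has left it at least half of its value.

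By (∗), at most Z of those splits had level ≤ i+1. In a split of level j ≥ i+2, the lineage took the heavy part and lost at most ρθ_{j−1}. By (∗) again, there are at most Z such splits for each value of θ_{j−1}. Summing over j and over these values, the losses total at most

Zρθ_i · γ/(1−γ)² ≤ 4Zγρθ_i.

Hence u(r) ≥ (2^{−Z} − 4Zγ)ρθ_i = γρθ_i, as claimed.

**Almost-sure termination.** Call a request an *(n,τ)-request* if the tier named for it is at most n and the level named is at most τ.

There cannot be Z+1 consecutive (n,τ)-requests that are all granted. Otherwise the finite strategy has a reachable cycle containing a granted (n,τ)-request and no refused one. Repeat this cycle forever. All tiers above n are disturbed infinitely often. Any tier ≤ n that is eventually undisturbed has its ceiling lowered to τ or less, and cannot be settled afterwards. This contradicts (C2).

Now consider a play that avoids the target, and let n be a tier given by (C2). Let τ be the least value to which ceilings are lowered infinitely often; then τ ≤ m−2. After each late lowering to τ, the next settlement of tier n requires an (n,τ)-request. So there are infinitely many of these requests.

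All late forgiven levels are at least τ+2, so θ_τ is eventually constant. The scales ρ₁,…,ρₙ are eventually constant too. By the claim, all (n,τ)-requests on this play have size at least some rational η > 0.

Fix n, τ and η. Against a diffuse behaviour of modulus p, each (n,τ)-request of size at least η is granted with conditional probability at least p(η). Almost surely, if there are infinitely many such requests, then some Z+1 consecutive ones are granted. The plays that avoid the target with these parameters therefore form a null set. There are countably many triples (n,τ,η), so the target is reached almost surely. ∎
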